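# Opportunistic Scheduling Preserves the Hidden Convexity of Slow Power Control under Rayleigh and Nakagami Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal power control in cellular networks rests on the convexity of the feasible region in logarithmic coordinates. Data networks also schedule their users according to fast fading, and the joint optimization of powers and schedulers has been regarded as non-convex. We prove that convexity survives. Suppose that each cell serves at most one mobile per slot, that powers do not track the fast fading, and that the direct channels fade independently, with laws in a class containing Rayleigh and Nakagami fading. Then the region attained by all channel-aware schedulers is jointly log-convex in powers and Shannon rates, for any number of mobiles and at all SIRs. This holds in the uplink with fixed time shares and averaged interference. It also holds in the downlink with free time shares and fading interference, when the schedulers observe only the direct channels.**

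Consequently, for utilities concave in the logarithm of the rate, every stationary point of the joint problem is globally optimal. For the power-constrained uplink and utilities of bounded relative curvature, we give a distributed load-spillage algorithm with an explicit step size. With exact per-cell scheduling and measurements, its error after $t$ power updates is $O(1/t)$. Three counterexamples mark the limits of the result. Convexity can fail for finite-state fading, for fading that is merely log-concave in decibels, and in the uplink when the time shares are optimized too.

## I. Introduction

The Foschini-Miljanic algorithm [2] steers the transmit powers of a network to any feasible vector of Signal-to-Interference Ratio (SIR) targets. Choosing the best targets became tractable when the feasible region was found to be convex in the logarithm of the SIR [3], [4]. Hande, Rangan, Chiang and Wu [1] then showed how to make this choice in a distributed way, using a *load* for each link and a *spillage* that measures the harm a mobile station (MS) does to other cells. Related convex formulations cover outage constraints [5] and Shannon rates without a high-SIR approximation [6].

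In this theory, the choice of who transmits does not depend on the fading. A base station (BS) in a data network works differently: it serves an MS whose channel is momentarily good [7], [8]. Optimal opportunistic schedulers are well understood when the powers are given [9], [10]. The joint problem is not. The conclusion of [1] names non-convexity as the remaining obstacle in multi-cell resource allocation, and lists opportunistic scheduling as one of its sources, along with beamforming and BS assignment.

Earlier work on the joint problem falls into three groups. First, if rates are linear in the SIR, the scheduling gain separates from the mean SIR [11], and network-wide scheduling reduces to a binary problem [12]. Second, with Shannon rates, gradient schemes such as [13] adapt the powers slowly and seek a local optimum. Third, one may re-optimize all powers for every channel state. This formulation has no duality gap under continuous fading [14], but each state poses a weighted sum-rate problem, which is NP-hard [15]. The fractional programming methods used for it [16], [17] guarantee monotone improvement rather than global optimality. We know of no earlier convexity theorem for powers and unrestricted opportunistic schedulers with Shannon rates.

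There is good reason to doubt that one exists. The best utility at given powers is a maximum over schedulers, and a maximum of concave functions is usually not concave. Indeed, we show that concavity fails for two identical MSs with any three-state fading law. For Rayleigh fading, however, it holds exactly.

Throughout, powers vary slowly and each cell serves at most one MS per slot. Our results are these.

- *Log-convexity of the scheduled region* (Theorem 1). Assume independent fading in a class containing the Rayleigh and Nakagami laws, and rate functions in a class containing the Shannon rate. Take any two operating points. At the geometric mean of their power settings, some scheduler gives every MS at least the geometric mean of its two rates, using the arithmetic mean of its two time shares.
- *Global optimality* (Theorem 2). For utilities concave in log-rate, the joint problem has no suboptimal stationary point. This covers the fixed-share orthogonal uplink under each of the three constraint sets of [1], and the downlink with free shares.
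- *A distributed algorithm* (Theorem 3). In the power-constrained uplink, a load-spillage iteration with exact per-cell scheduling reaches the joint optimum. Under proportional fairness and a bounded power range, its error per MS is bounded independently of the network size.
- *Limits* (Theorem 4). Neither the assumption on the fading nor the fixing of uplink shares can be dropped. Uplink shares that vary within a factor of four can still be optimized to within 1.02 dB (Corollary 1).

Section II sets up the model and Section III proves the convexity theorem. Sections IV and V treat utility maximization and the algorithm. Section VI states the counterexamples. Longer proofs are in the Appendices.

## II. Scheduling and Feasibility

### A. System Setup

There are $M$ MSs and $N$ BSs. MS $i$ is served by BS $\sigma_i$, and $S_l=\{i:\sigma_i=l\}$. The fading power gain of the direct channel of MS $i$ is a random variable $h_i>0$. The $h_i$ are independent but need not be identically distributed. Logarithms are natural.

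A *scheduler* $\mathbf x$ consists of measurable functions $x_i\ge0$ of the gains in cell $\sigma_i$, with $\sum_{i\in S_l}x_i\le1$ for each $l$. The value $x_i$ is the probability that MS $i$ is served. A vector $\boldsymbol\theta\in\mathbb R^d$ holds the power settings in logarithmic units. When served, MS $i$ obtains the rate $\varphi_i(h_i,\boldsymbol\theta)$. Its time share and average rate are

$$w_i(\mathbf x)=\mathsf E[x_i],\qquad R_i(\mathbf x,\boldsymbol\theta)=\mathsf E[x_i\,\varphi_i(h_i,\boldsymbol\theta)].\tag{1}$$

We require $\boldsymbol\theta\in\Theta$ and $\mathbf w\in\mathcal W$. Here $\Theta$ is convex, and $\mathcal W$ is a closed convex set containing an attainable, strictly positive share vector. Two models are of interest.

*Uplink.* This is the orthogonal uplink of [1] with fading added. As in [1], the shares are fixed, so $\mathcal W=\{\mathbf w^0\}$. MS $j$ transmits at nominal received power $p_j/w_j^0$ when served. Let $g_{lj}$ be its normalized mean gain to BS $l$. Put $G_{ij}=g_{\sigma_ij}$ if $\sigma_i\ne\sigma_j$, and $G_{ij}=0$ otherwise. Interference enters through its mean, as under ideal frequency hopping. With noise $\boldsymbol\eta\succ0$,

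$$\mathbf q=\mathbf G\mathbf p+\boldsymbol\eta,\qquad \gamma_i=p_i/q_i,\qquad \varphi_i=\log(1+\gamma_ih_i/w_i^0).\tag{2}$$

We take $\boldsymbol\theta=\log\boldsymbol\gamma$ and $\Theta=\log\boldsymbol\Gamma$. The set $\boldsymbol\Gamma$ consists of the feasible SIR vectors satisfying one of the constraints of [1]: a power limit $\mathbf p\preceq\mathbf p^m$, an interference limit $\mathbf q\preceq\mathbf q^m$, or a limit $\rho<1$ on the spectral radius of $\mathbf G\,\mathrm{diag}(\boldsymbol\gamma)$.

*Lemma 1—Boche and Stanczak [4], see [1, Lemma 2]:* In each of these three cases, $\log\boldsymbol\Gamma$ is convex.

*Downlink.* BS $l$ transmits continuously at power $e^{\theta_l}$, with mean gain $g_{li}$ to MS $i$. The interfering channels have fading gains $\xi_{li}$, independent of the $h_j$ and unknown to the schedulers. The rate is

$$\varphi_i(h,\boldsymbol\theta)=\mathsf E_\xi\log\left(1+\frac{g_{\sigma_ii}\,e^{\theta_{\sigma_i}}h}{\eta_i+\sum_{l\ne\sigma_i}g_{li}\,e^{\theta_l}\xi_{li}}\right).\tag{3}$$

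For each $i$, the vector $(\log\xi_{li})_l$ is constant or has a log-concave density. This allows independent Rayleigh, Nakagami or log-normal interferers. The set $\mathcal W$ may leave the shares unconstrained.

### B. Fading Laws and Rate Functions

*Assumption 1:* The distribution function of $h_i$ is

$$F_i(h)=\exp\left(-\int_h^\infty\kappa_i(v)\,\frac{dv}{v}\right),\tag{4}$$

where $\kappa_i\ge0$ is nonincreasing, log-concave and not constant on $(0,\infty)$.

In terms of the density, $\kappa_i(h)=hf_i(h)/F_i(h)$. For Rayleigh fading, $\kappa(h)=h/(e^h-1)$. Any such $\kappa_i$ is bounded and decays at least exponentially, so $F_i$ is continuous and positive on $(0,\infty)$.

*Assumption 2:* The function $u_i(y,\boldsymbol\theta)=\log\varphi_i(e^y,\boldsymbol\theta)$ is $C^2$ and jointly concave on $\mathbb R\times\mathbb R^d$. Moreover, $0<\partial u_i/\partial y\le1$, and $e^{u_i}$ is convex in $y$.

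It follows that $\varphi_i(e^y,\boldsymbol\theta)$ increases from $0$ to $\infty$, decays exponentially as $y\to-\infty$, and is $O(e^y)$ as $y\to\infty$. In particular, the rates in (1) are finite.

*Lemma 2—Prékopa [18]:* Integrating a log-concave function over some of its variables gives a log-concave function of the others. In particular, convolution preserves log-concavity.

The next lemma is proved in Appendix A.

*Lemma 3:* Assumption 1 holds for every Gamma law. It therefore holds for Rayleigh fading, Nakagami fading, and maximal-ratio combining of i.i.d. Rayleigh branches. It is preserved by taking the largest of several i.i.d. branches. Assumption 2 holds for (2) and (3).

## III. Log-Convexity of the Scheduled Rate Region

### A. The Main Theorem

Define the *scheduled rate region*

$$\mathcal R=\{(\boldsymbol\theta,\mathbf z,\mathbf w):\ \text{some }\mathbf x\text{ has }w_i(\mathbf x)=w_i\text{ and }R_i(\mathbf x,\boldsymbol\theta)\ge e^{z_i}\text{ for all }i\}.$$

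**Theorem 1:** Under Assumptions 1 and 2, $\mathcal R$ is convex.

Each cell chooses its own scheduler, so $\mathcal R$ is an intersection of one set per cell. In the rest of this section we may therefore consider a single cell.

### B. Decoupling the Mobiles

Fix real numbers $\lambda_i$. Given log-weights $\mathbf m$, call $e^{m_i}\varphi_i+\lambda_i$ the *bid* of MS $i$. Serving the highest positive bid shows that

$$\Pi(\mathbf m,\boldsymbol\theta):=\max_{\mathbf x}\sum_i\big(e^{m_i}R_i+\lambda_iw_i\big)=\mathsf E\max\Big\{0,\ \max_i\big(e^{m_i}\varphi_i+\lambda_i\big)\Big\}.\tag{5}$$

We bound $\Pi$ by a sum of single-MS terms. Call $H:\mathbb R\to[0,1]$ a *price law* if it is nondecreasing, log-concave, zero on $(-\infty,0]$, and not identically zero. Define

$$P_i^H(m,\boldsymbol\theta)=\int_{\mathbb R}\kappa_i(e^y)\left[\int_0^{\exp(m+u_i(y,\boldsymbol\theta))}H(c)\,dc\right]dy.\tag{6}$$

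This is finite, because the inner integral is at most $e^m\varphi_i(e^y,\boldsymbol\theta)$.

*Lemma 4—Decoupling Lemma:* For each $(\mathbf m,\boldsymbol\theta)$ there are price laws $H_i$ such that, with $P_i=P_i^{H_i}$, every $(\tilde{\mathbf m},\tilde{\boldsymbol\theta})$ satisfies

$$\Pi(\tilde{\mathbf m},\tilde{\boldsymbol\theta})\le\Pi(\mathbf m,\boldsymbol\theta)+\sum_i\big[P_i(\tilde m_i,\tilde{\boldsymbol\theta})-P_i(m_i,\boldsymbol\theta)\big].\tag{7}$$

*Proof:* Let $c_0=\max\{0,\max_i\lambda_i\}$. Let $Q_i$ and $\tilde Q_i$ be the distribution functions of the bid of MS $i$ at the two points. They are positive on $(c_0,\infty)$. On this interval put $Q=\prod_iQ_i$ and $\tilde Q=\prod_i\tilde Q_i$, and put $Q=0$ elsewhere. By independence,

$$\Pi(\mathbf m,\boldsymbol\theta)=c_0+\int_{c_0}^\infty(1-Q)\,dc,$$

and likewise at the other point. Since $Q-\tilde Q\le Q\log(Q/\tilde Q)$,

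$$\Pi(\tilde{\mathbf m},\tilde{\boldsymbol\theta})-\Pi(\mathbf m,\boldsymbol\theta)\le\sum_i\int_{c_0}^\infty Q\,\big(\log Q_i-\log\tilde Q_i\big)\,dc.$$

By (4), for $c>c_0$,

$$-\log\tilde Q_i(c)=\int_{\mathbb R}\kappa_i(e^y)\,\mathbf 1\big\{e^{\tilde m_i+u_i(y,\tilde{\boldsymbol\theta})}+\lambda_i>c\big\}\,dy.$$

Set $H_i(c)=Q(\lambda_i+c)$. Fubini's theorem gives $-\int_{c_0}^\infty Q\log\tilde Q_i\,dc=P_i(\tilde m_i,\tilde{\boldsymbol\theta})$, and the same holds without tildes. This proves (7).

It remains to check that $Q$ is log-concave. The function $y\mapsto\log F_i(e^y)$ is concave and nondecreasing, since its derivative is $\kappa_i(e^y)$. The bid is convex and increasing in $y$, so its inverse $y_i(c)$ is concave. Hence $\log Q_i(c)=\log F_i(e^{y_i(c)})$ is concave, and so is the sum over $i$. ■

In effect, (7) replaces each MS by a Poisson process of channel states, each of which faces a fixed random price for the slot. Poissonization has been used to obtain concavity in a different setting, that of combinatorial auctions [19].

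The fading law and the rate function now interact only through a one-dimensional integral. The following lemma, proved in Appendix B, is the analytic core of the paper.

*Lemma 5—Concavity Lemma:* For every price law $H$ and every $\omega>0$, the minimum

$$\Psi_i(\boldsymbol\theta)=\min_{m\in\mathbb R}\big\{P_i^H(m,\boldsymbol\theta)-\omega m\big\}\tag{8}$$

is attained and is a concave function of $\boldsymbol\theta$.

### C. Proof of Theorem 1

Let $(\boldsymbol\theta,\mathbf z,\mathbf w)$ be a convex combination of two points $(\boldsymbol\theta^j,\mathbf z^j,\mathbf w^j)\in\mathcal R$, $j=0,1$. Suppose that it is not in $\mathcal R$.

The schedulers form a convex, weak-\* compact set. Thus the pairs of rate and share vectors attained at $\boldsymbol\theta$ form a compact convex set. This set remains closed and convex when we allow rates to be decreased. Separating $(e^{\mathbf z},\mathbf w)$ from it gives $\boldsymbol\mu\succeq0$ and $\boldsymbol\lambda$ such that

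$$\sum_i(\mu_ie^{z_i}+\lambda_iw_i)>\max_{\mathbf x}\sum_i\big(\mu_iR_i(\mathbf x,\boldsymbol\theta)+\lambda_iw_i(\mathbf x)\big).$$

Both sides are continuous in $\boldsymbol\mu$, so we may take $\mu_i=e^{m_i}>0$. With $\omega_i=e^{m_i+z_i}$, the inequality reads

$$\sum_i\omega_i+\boldsymbol\lambda^T\mathbf w>\Pi(\mathbf m,\boldsymbol\theta).\tag{9}$$

Take the functions $P_i$ of Lemma 4 at $(\mathbf m,\boldsymbol\theta)$, and define $\Psi_i$ by (8) with $\omega=\omega_i$. For $j=0,1$ and any $\tilde{\mathbf m}$, the inequality $e^v\ge1+v$ and definition (5) give

$$\sum_i\omega_i(1+\tilde m_i+z_i^j-m_i-z_i)+\boldsymbol\lambda^T\mathbf w^j\le\sum_ie^{\tilde m_i+z_i^j}+\boldsymbol\lambda^T\mathbf w^j\le\Pi(\tilde{\mathbf m},\boldsymbol\theta^j).$$

Apply (7), move the terms $\omega_i\tilde m_i$ to the right, and minimize over $\tilde{\mathbf m}$:

$$\sum_i\omega_i(1+z_i^j-z_i)+\boldsymbol\lambda^T\mathbf w^j\le\Pi(\mathbf m,\boldsymbol\theta)+\sum_i\Big[\Psi_i(\boldsymbol\theta^j)-\big(P_i(m_i,\boldsymbol\theta)-\omega_im_i\big)\Big].$$

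Now take the convex combination over $j$. The left side becomes the left side of (9). By Lemma 5, the combination of the values $\Psi_i(\boldsymbol\theta^j)$ is at most $\Psi_i(\boldsymbol\theta)$, which is at most $P_i(m_i,\boldsymbol\theta)-\omega_im_i$. The right side is therefore at most $\Pi(\mathbf m,\boldsymbol\theta)$, contradicting (9). ■

## IV. Utility Maximization over the Scheduled Region

Let each utility $U_i$ be $C^2$ on $(0,\infty)$, with

$$U_i'(R)>0,\qquad -RU_i''(R)/U_i'(R)\ge1.\tag{10}$$

The second condition says that $U_i(e^z)$ is concave. Together, the two imply $U_i(0^+)=-\infty$. Weighted $\alpha$-fair utilities with $\alpha\ge1$ qualify. The joint problem is

$$\text{maximize}\quad J(\mathbf x,\boldsymbol\theta)=\sum_iU_i(R_i(\mathbf x,\boldsymbol\theta))\qquad\text{subject to}\quad\mathbf w(\mathbf x)\in\mathcal W,\ \ \boldsymbol\theta\in\Theta.\tag{11}$$

For $\boldsymbol\theta\in\mathbb R^d$, let $V(\boldsymbol\theta)$ be the maximum of $J$ over schedulers with shares in $\mathcal W$. It is finite, and it is attained by compactness.

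A feasible pair $(\mathbf x,\boldsymbol\theta)$ is *stationary* if $\mathbf x$ attains $V(\boldsymbol\theta)$ and

$$\nabla_{\boldsymbol\theta}J(\mathbf x,\boldsymbol\theta)^T(\tilde{\boldsymbol\theta}-\boldsymbol\theta)\le0\quad\text{for all }\tilde{\boldsymbol\theta}\in\Theta.$$

Since $J$ is concave in $\mathbf x$, every local maximum of (11) is stationary.

**Theorem 2:** Consider the uplink or the downlink of Section II-A, under Assumption 1 and (10).

1. $V$ is concave and differentiable, and $\nabla V(\boldsymbol\theta)=\nabla_{\boldsymbol\theta}J(\mathbf x,\boldsymbol\theta)$ for every $\mathbf x$ attaining $V(\boldsymbol\theta)$.
2. Every stationary pair is a global optimum of (11).

*Proof:* $V(\boldsymbol\theta)$ is the maximum of the concave function $\sum_iU_i(e^{z_i})$ over the $(\mathbf z,\mathbf w)$ with $(\boldsymbol\theta,\mathbf z,\mathbf w)\in\mathcal R$ and $\mathbf w\in\mathcal W$. It is concave by Theorem 1.

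Let $\mathbf x$ attain $V(\boldsymbol\theta)$. In both models $\nabla_{\boldsymbol\theta}\varphi_i$ is bounded, so $J(\mathbf x,\cdot)$ is differentiable. Every supergradient $\mathbf v$ of $V$ at $\boldsymbol\theta$ satisfies

$$J(\mathbf x,\tilde{\boldsymbol\theta})\le V(\tilde{\boldsymbol\theta})\le J(\mathbf x,\boldsymbol\theta)+\mathbf v^T(\tilde{\boldsymbol\theta}-\boldsymbol\theta)\quad\text{for all }\tilde{\boldsymbol\theta}.\tag{12}$$

Hence $\mathbf v=\nabla_{\boldsymbol\theta}J(\mathbf x,\boldsymbol\theta)$. The supergradient is thus unique, which proves part 1. Part 2 follows from the second inequality in (12). ■

In the downlink with $U_i=\log$ and free shares, Theorem 2 says that power control on top of proportional fair scheduling is a concave maximization in the log-powers. Minimum rate constraints and max-min objectives are linear in $\mathbf z$, so Theorem 1 turns them into convex programs as well.

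The shares of the uplink can also be made adjustable, at a small cost. In the *adjustable-share uplink*, $w_i^0$ in (2) is replaced by $w_i(\mathbf x)$. Joint bandwidth and power allocation is also studied in [20].

*Corollary 1:* Assume Assumption 1 and (10). Let $\mathcal W\subseteq\prod_i[\underline w_i,K\underline w_i]$, where $\underline w_i>0$ and $K>1$. Put

$$L=\frac{K-1}{\log K},\qquad \Delta=\log L-1+\frac1L.$$

There is a convex program over $\mathcal R$ whose feasible utilities are all achievable in the adjustable-share uplink. Its value is at least the global optimum of that uplink with every SIR in the rate formula multiplied by $e^{-\Delta}$. This loss is below 0.26 dB for $K=2$ and below 1.02 dB for $K=4$.

*Proof:* Let $t_i(w)$ be the tangent to $\log w$ at $L\underline w_i$. The function $t_i(w)-\log w$ is convex and nonnegative, and equals $\Delta$ at both ends of $[\underline w_i,K\underline w_i]$.

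Form $\mathcal R$ with $\varphi_i=\log(1+e^{\theta_i}h_i)$. Maximize $\sum_iU_i(e^{z_i})$ over $\mathcal R$, subject to $\mathbf w\in\mathcal W$ and $(\theta_i+t_i(w_i))_i\in\log\boldsymbol\Gamma$. This program is convex. Under the substitution $\log\gamma_i=\theta_i+t_i(w_i)$, it has the same feasible pairs $(\mathbf x,\boldsymbol\gamma)$ as the adjustable-share uplink, and $e^{-\Delta}\gamma_i/w_i\le e^{\theta_i}\le\gamma_i/w_i$. ■

## V. Distributed Power Control with Optimal Scheduling

Consider the fixed-share uplink with positive powers in the range $\underline{\mathbf p}\preceq\mathbf p\preceq\mathbf p^m$. The choice $\underline{\mathbf p}=0$ is the power-constrained case of [1]. In addition to (10), assume that for some $\alpha\ge1$,

$$-RU_i''(R)/U_i'(R)\le\alpha\quad\text{for all }i\text{ and }R.\tag{13}$$

The load, the spillage and the broadcast pattern below are those of [1]. Here the load is measured through the scheduler.

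*Algorithm 1*—**Joint Scheduling and Power Control:**

Initialize: any $\mathbf p[0]\succ0$ in the allowed range.

1. Each BS measures its interference and runs an optimal scheduler for its own cell at the current SIRs.
2. For each of its MSs, it computes the load $s_i=b_i/q_i$, where
$$b_i=U_i'(R_i)\,\mathsf E\left[x_i\,\frac{\gamma_ih_i}{w_i^0+\gamma_ih_i}\right].$$
3. BS $l$ broadcasts $\ell_l=\sum_{i\in S_l}s_i$.
4. MS $i$ computes its spillage $r_i=\sum_{l\ne\sigma_i}g_{li}\ell_l$.
5. MS $i$ sets $p_i[t+1]=p_i[t]\,\big(s_i/(r_i\gamma_i)\big)^{1/(4\alpha)}$, clipped to $[\underline p_i,p_i^m]$. If $r_i=0$, it uses $p_i^m$.

Continue: $t:=t+1$.

**Theorem 3:** Assume Assumption 1, (10) and (13), and let Steps 1 and 2 be exact. Let $J[t]$ be the utility in Step 1 at iteration $t$, and let $J^*$ be the optimum over all powers and schedulers, attained at $\mathbf p^*$. Then $J[t]$ is nondecreasing, and for $t\ge1$,

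$$J^*-J[t]\le\frac{16\,\alpha BD^2}{t}.\tag{14}$$

Here $B=\sup_t\sum_ib_i[t]$ and $D=\max\{1,\ \sup_{t,i}|\log(p_i[t]/p_i^*)|\}$, and both are finite.

*Proof:* Let $\Phi(\log\mathbf p)=V(\log\mathbf p-\log\mathbf q)$. Each $\log q_i$ is convex in $\log\mathbf p$, and $V$ is concave and nondecreasing. Thus $\Phi$ is concave. By Theorem 2, $\nabla V=\mathbf b$, so $\nabla\Phi=\mathbf b-\mathbf a$, where $a_j=p_jr_j$. Since $\mathbf G\mathbf p\preceq\mathbf q$, we have $\sum_ja_j\le\sum_ib_i$.

We first construct a separable lower bound on $\Phi$, in the manner of [21]. Keep the current scheduler and change $\log\gamma_i$ by $d$. As a function of $d$, the rate satisfies $0<R_i'\le R_i$ and $R_i''\ge0$. By (13), the logarithmic derivative of $U_i'(R_i)R_i'$ is at least $-\alpha$. Integrating from $0$ to $d$, for either sign of $d$, shows that the utility changes by at least $b_i(1-e^{-\alpha d})/\alpha$.

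Now let $\tilde p_j=p_je^{v_j}$, so that $d_i=v_i-\log(\tilde q_i/q_i)$. The arithmetic-geometric mean inequality and Jensen's inequality give

$$e^{-\alpha d_i}\le\tfrac12e^{-2\alpha v_i}+\tfrac12\Big(\frac{\tilde q_i}{q_i}\Big)^{2\alpha},\qquad\Big(\frac{\tilde q_i}{q_i}\Big)^{2\alpha}\le1+\sum_j\frac{G_{ij}p_j}{q_i}\big(e^{2\alpha v_j}-1\big).$$

Re-optimizing the scheduler can only help. Therefore

$$\Phi(\log\mathbf p+\mathbf v)-\Phi(\log\mathbf p)\ge\frac1{2\alpha}\sum_j\Big[b_j\big(1-e^{-2\alpha v_j}\big)+a_j\big(1-e^{2\alpha v_j}\big)\Big].\tag{15}$$

Step 5 maximizes the right side over the allowed range. Since $\mathbf v=0$ is allowed, $J[t]$ is nondecreasing.

Next, $R_i\le\log(1+p_i\mathsf E[h_i]/(\eta_iw_i^0))$, so every utility is bounded above. On the set where $\Phi\ge J[0]$, every utility is then bounded below as well. The rates and powers are consequently bounded away from zero on that set. It follows that $\mathbf p^*$ exists and that $D$ is finite. Since $b_i\le R_iU_i'(R_i)$, $B$ is finite too.

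Let $e_t=J^*-J[t]$ and $\boldsymbol\delta=\log\mathbf p^*-\log\mathbf p[t]$. Concavity gives

$$e_t\le(\mathbf b-\mathbf a)^T\boldsymbol\delta\le2BD.$$

Take $\mathbf v=\tau\boldsymbol\delta$ with $\tau=e_t/(8\alpha BD^2)\le1/(4\alpha D)$. This step is allowed, and $|2\alpha v_j|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$ in (15), we obtain

$$e_t-e_{t+1}\ge\tau e_t-4\alpha BD^2\tau^2=\frac{e_t^2}{16\alpha BD^2}.$$

While the error is positive, $1/e_t$ therefore grows by at least $1/(16\alpha BD^2)$ per iteration. This gives (14). ■

*Remarks:*

1. For $U_i=\log$ we have $\alpha=1$ and $B\le M$, so the error per MS is at most $16D^2/t$. If $\underline{\mathbf p}\succ0$, then $D\le\max\{1,\max_i\log(p_i^m/\underline p_i)\}$. This bound involves neither the network size nor the gains.
2. Step 1 is a single-cell problem of the kind treated by the index schedulers of [9], [10]. Theorem 3 counts power updates. It does not count the slots needed to learn a scheduler or to estimate an average.

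## VI. Limits of Log-Convexity

The following is proved in Appendix C.

**Theorem 4:** Consider one cell with two MSs.

1. Let $\varphi_i=\log(1+e^{\theta_i}h_i)$, and let $h_1,h_2$ be i.i.d. with exactly three positive values. Then $\mathcal R$ is not convex.
2. With the same rates, let $h_2$ be exponential with mean one, and let $\mathsf P(h_1>h)=h^{-2}$ for $h\ge1$. Then $\mathcal R$ is not convex.
3. In the adjustable-share uplink with Rayleigh fading and unrestricted shares, the set of $(\log\boldsymbol\gamma,\mathbf z)$ for which some scheduler has $R_i\ge e^{z_i}$, $i=1,2$, is not convex.

Part 1 shows that a finite-state channel model can conceal the convexity of the system it approximates. In part 2, both $\log h_1$ and $\log h_2$ have log-concave densities. That condition suffices for channel-blind scheduling, by Lemma 2, but it does not suffice for opportunistic scheduling. Part 3 explains why Corollary 1 is an approximation. The examples for parts 2 and 3 use very small rates, and we do not claim that the effect is large in practical networks.

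## VII. Conclusion

Opportunistic scheduling under independent Rayleigh or Nakagami fading leaves slow power control convex. In the fixed-share uplink with averaged interference, the joint optimum over powers and all channel-aware schedulers can be reached under power constraints with one broadcast number per BS per iteration. In this model, one of the three sources of non-convexity listed in [1] thus disappears. The same convexity holds in the downlink with free shares.

The theorems do not cover correlated fading, several MSs per slot, power adaptation to fast fading, or schedulers that observe the instantaneous interference. It also remains open whether a fixed lower bound on the shares, small enough for realistic cells, restores exact convexity in the adjustable-share uplink.

## Appendix A: Proof of Lemma 3

For a density $f(h)\propto h^{\nu-1}e^{-\beta h}$ with $\nu,\beta>0$,

$$\frac1{\kappa(h)}=\frac{F(h)}{hf(h)}=\int_0^1v^{\nu-1}e^{\beta h(1-v)}\,dv.$$

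This is increasing in $h$, and it is log-convex by Hölder's inequality. Taking the largest of $n$ i.i.d. branches replaces $F$ by $F^n$ and $\kappa$ by $n\kappa$.

Let $\psi(y)=\log(1+e^y)$, which is convex. The inequalities $t/(1+t)\le\log(1+t)\le t$ give $0<\psi'\le\psi$ and $\psi\psi''\le(\psi')^2$. This proves Assumption 2 for (2).

For (3), write $\varphi_i(e^y,\boldsymbol\theta)=\mathsf E\,\psi(Y)$, where

$$Y=y+\theta_{\sigma_i}+\log g_{\sigma_ii}-\log\Big(\eta_i+\sum_{l\ne\sigma_i}g_{li}e^{\theta_l+\log\xi_{li}}\Big).$$

$Y$ is jointly concave in $(y,\boldsymbol\theta,\log\boldsymbol\xi)$, so $\psi(Y)$ is log-concave. Lemma 2 then shows that $u_i$ is concave. Convexity in $y$ and the bounds $0<\psi'\le\psi$ pass to the expectation. Finally, $\psi'$, $\psi''$, and the first two derivatives of $Y$ in $(y,\boldsymbol\theta)$ are bounded, so $u_i$ is $C^2$. ■

## Appendix B: Proof of the Concavity Lemma

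We drop the index $i$. The function $P(m,\boldsymbol\theta)$ is nonnegative and convex in $m$, and it grows exponentially as $m\to\infty$. Hence $P-\omega m$ tends to infinity in both directions, and the minimum is attained.

As in Brascamp and Lieb's approach to Lemma 2 [22], we reduce concavity to a variance inequality. The inequality needed here has different weights on its two sides, and we prove it by a single-crossing argument.

*Step 1: Smoothing.* Let $\zeta_\epsilon$ be a smooth log-concave probability density supported on $[\epsilon,2\epsilon]$. Put

$$H_\epsilon(c)=\int H(c-v)\zeta_\epsilon(v)\,dv,\qquad\kappa_\epsilon(h)=\int\kappa(h+v)\mathbf 1\{h+v\le1/\epsilon\}\zeta_\epsilon(v)\,dv.$$

For small $\epsilon$, these are smooth functions satisfying the same hypotheses, by Lemma 2. They are bounded by $H$ and $\kappa$ and converge to them almost everywhere. By dominated convergence, $P_\epsilon\to P$ pointwise.

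The functions $P_\epsilon-\omega m$ are convex in $m$ and their limit is finite and coercive, so their minima converge. A pointwise limit of concave functions is concave. We may therefore assume that $H$ and $\kappa$ are smooth, that $H$ vanishes near $0$, and that $\kappa$ vanishes for large $h$. The integrand of (6) then has compact support in $y$, locally uniformly in $(m,\boldsymbol\theta)$, and $P$ is $C^2$.

*Step 2: The second derivative.* Restrict $\boldsymbol\theta$ to a line with parameter $\tau$. Subscripts denote partial derivatives. Put

$$k(y)=\kappa(e^y),\qquad c=e^{m+u},\qquad A=cH(c),\qquad C=cH(c)+c^2H'(c).$$

Then $A_y=Cu_y$. With all integrals taken over $y$,

$$P_m=\int kA,\quad P_{mm}=\int kC,\quad P_{m\tau}=\int kCu_\tau,\quad P_{\tau\tau}=\int k\,(Cu_\tau^2+Au_{\tau\tau}).$$

At a minimizer, $P_{mm}\ge P_m=\omega>0$. The implicit function theorem shows that $\Psi$ is $C^2$, with $\Psi''=P_{\tau\tau}-P_{m\tau}^2/P_{mm}$. Let $\pi$ be the measure $kC\,dy$, let $Z$ be its total mass, and put $W=-u_{\tau\tau}\ge0$. Then

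$$\Psi''=\frac1Z\iint_{y<\tilde y}\big(u_\tau(\tilde y)-u_\tau(y)\big)^2\,d\pi(y)\,d\pi(\tilde y)-\int kAW\,dy.\tag{16}$$

*Step 3: The variance term.* Joint concavity gives $u_{y\tau}^2\le(-u_{yy})W$. By the Cauchy-Schwarz inequality,

$$\big(u_\tau(\tilde y)-u_\tau(y)\big)^2\le\big(u_y(y)-u_y(\tilde y)\big)\int_y^{\tilde y}W(v)\,dv.$$

Substituting in (16) and exchanging the integrals gives

$$\Psi''\le\int W(v)\,\big[T(v)-k(v)A(v)\big]\,dv,\tag{17}$$

where, with $\bar e=Z^{-1}\int u_y\,d\pi$,

$$T(v)=\frac1Z\iint_{y<v<\tilde y}\big(u_y(y)-u_y(\tilde y)\big)\,d\pi(y)\,d\pi(\tilde y)=\int_{-\infty}^v(u_y-\bar e)\,kC\,dy.$$

*Step 4: Single crossing.* Since $Cu_y=A_y$, integration by parts gives

$$T(v)-k(v)A(v)=\int_{-\infty}^vI\,dy,\qquad I=-k'A-\bar e\,kC.\tag{18}$$

The left side vanishes for large $v$, so $\int_{\mathbb R}I\,dy=0$.

Where $k=0$ we have $k'=0$, and where $A=0$ we have $C=0$, because $k$ and $H$ are smooth and nonnegative. Thus $I=0$ outside the interval $\{kA>0\}$. On that interval, $I=kC(\chi-\bar e)$, where, with $h=e^y$,

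$$\chi=\left(-\frac{\kappa'(h)}{\kappa(h)}\right)\cdot\frac hc\cdot\left(\frac1c+\frac{H'(c)}{H(c)}\right)^{-1}.$$

Each of the three factors is nonnegative and nondecreasing in $y$:

- the first because $\kappa$ is nonincreasing and log-concave;
- the second because $u_y\le1$;
- the third because $c$ increases with $y$ and $H$ is nondecreasing and log-concave.

Hence $I$ is first nonpositive and then nonnegative. Its total integral is zero, so every partial integral in (18) is nonpositive. By (17), $\Psi''\le0$. ■

## Appendix C: Proof of Theorem 4

### Part 1

Take $U_i=\log$, shares $1/2$ and $\boldsymbol\theta=0$. Any scheduler that always serves a largest gain maximizes $R_1+R_2$. If it also has equal shares and equal rates, it attains $V(0)$. Splitting all ties evenly gives one such scheduler.

Let $v_1,v_2,v_3$ be the fading values. Within the event $h_1=h_2=v_j$, transfer a small signed probability $\delta_j$ from MS 2 to MS 1. The three points $(\log(1+v_j),\,v_j/(1+v_j))$ lie on a strictly concave curve and so are not collinear. We can therefore arrange that

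$$\sum_j\delta_j=0,\qquad\sum_j\delta_j\log(1+v_j)=0,\qquad\sum_j\delta_j\frac{v_j}{1+v_j}\ne0.$$

This gives a second optimal scheduler with a different value of $\partial J/\partial\theta_1$. By (12), that is impossible if $V$ is concave. Hence $\mathcal R$ is not convex.

### Part 2

Let $n\to\infty$, and put $\theta_1=Ln$, $\theta_2=n$ and $\epsilon=e^{-n/2}$. Require $R_1\ge\epsilon$. Given $x_1$, the best rate for MS 2 is $\mathsf E[\varphi_2]$ minus the *loss* $\mathsf E[x_1\varphi_2]$.

For $L=0.3$, serve MS 1 with total probability $\epsilon/(0.3n)$ inside the event $\{h_2\le\epsilon\}$. There $\varphi_1\ge0.3n$ and $\varphi_2\le n/2+1$. The loss is at most $(5/3+o(1))\epsilon$.

For $L=0.2$, serve MS 1 with total probability $\epsilon/(0.45n)$ inside $\{h_1\ge e^{n/4}\}$, independently of $h_2$. There $\varphi_1\ge0.45n$, and $\mathsf E[\varphi_2]\le n+1$. The loss is at most $(20/9+o(1))\epsilon$.

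If $\mathcal R$ were convex, the midpoint $L=1/4$ would admit a loss of at most $(35/18+o(1))\epsilon$.

At $L=1/4$, however, the event $\mathcal E=\{\varphi_2<1.96\,\varphi_1\}$ implies $h_2<(eh_1)^{1.96}e^{-0.51n}$. Since $\mathsf E[h_1^{1.96}(1+\log h_1)]$ is finite,

$$\mathsf E[\varphi_1\mathbf 1_{\mathcal E}]=O(ne^{-0.51n})=o(\epsilon).$$

Every scheduler with $R_1\ge\epsilon$ therefore has loss at least $(1.96-o(1))\epsilon$. As $1.96>35/18$, this is a contradiction.

### Part 3

Let both gains be exponential with mean one. Let $n\to\infty$, and put $\epsilon=e^{-2n}$, $\gamma_1=L\epsilon/n$ and $\gamma_2=e^n$. Require $R_1\ge\epsilon$. Let $R^*$ be the supremum of $R_2$ when MS 2 is alone, and call $R^*-R_2$ the loss. We need two bounds on it.

*Upper bound.* Take $x_2^*$ with rate within $\epsilon$ of $R^*$. We have $R^*\ge n-1$, while Jensen's inequality shows that a share $w$ yields at most $w\log(1+e^n/w^2)$. So $x_2^*$ has share at least $1/2$ for large $n$. For any $x_1$, the choice $x_2=(1-x_1)x_2^*$ then has loss at most

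$$\epsilon+\mathsf E[x_1\log(1+2e^nh_2)].\tag{19}$$

*Lower bound.* Put $Y=(n-1+\log h_2)^+$. Given any scheduler, hand to MS 2 the slots of MS 1 in which $Y>0$, and let $\delta$ be their probability. Each new slot yields at least $Y+1$. The old slots together lose at most $w_2\log(1+\delta/w_2)\le\delta$. The new rate cannot exceed $R^*$, so the original loss is at least $\mathsf E[x_1Y]$.

We now construct two operating points. If $vL>1$, there is a constant $a>0$ with $\log(1+vLa)\ge a$. Serving MS 1 with total probability $\epsilon/a$ inside $\{h_1\ge vn\}$ then gives $R_1\ge\epsilon$.

- For fixed $L>1$, choose $v\in(1/L,1)$ and use only slots with $h_2\le e^{-n}$. There are enough such slots, since $v+1<2$. By (19), the loss is $O(\epsilon)$.
- For $L=2/3$, choose $v=1.8$ and select the slots independently of $h_2$. By (19), the loss is at most $C_0n\epsilon$ for an absolute constant $C_0$.

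Choose $\tau\in(0,1)$ with $\tau C_0<1/4$. Then choose $L_1>1$ such that $L=(2/3)^\tau L_1^{1-\tau}<1$. Convexity would give a loss of at most $n\epsilon/3$ at this $L$, for large $n$.

To see that this is impossible, take any scheduler with $R_1\ge\epsilon$ at this $L$. Put $a=\epsilon/w_1$, and let $\bar h$ and $\bar Y$ be the means of $h_1$ and $Y$ over the slots of MS 1. Jensen's inequality gives $a\le\log(1+La\bar h/n)$, so

$$\bar h\ge\frac nL\Big(1+\frac a2\Big).$$

Fix $\beta\in(0,1)$ with $2/\beta-1<1/L$. Again by Jensen's inequality,

$$w_1e^{\beta(\bar h-\bar Y)}\le\mathsf E\big[e^{\beta(h_1-Y)}\big]\le C_\beta e^{-\beta n},$$

where $C_\beta=e^\beta\,\mathsf E[e^{\beta h_1}]\,\mathsf E[h_2^{-\beta}]$ is finite. Since $-\log w_1=2n+\log a\le2n+a$,

$$\bar Y\ge n\Big(\frac1L-\frac2\beta+1\Big)-\frac{\log C_\beta}\beta+a\Big(\frac n{2L}-\frac1\beta\Big)\ge\frac{na}2$$

for large $n$, uniformly in $a$. The loss is thus at least $w_1\bar Y\ge n\epsilon/2$, a contradiction. ■
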